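# THE LIMIT OF THE QUASI-SUBGRADIENT METHOD FOR SURROGATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Dyer's quasi-subgradient algorithm for the surrogate dual is examined on feasible problems over a finite set, with ties broken in a fixed order. For all step-sizes which tend to zero and have infinite sum, either the algorithm stops or its multipliers converge. If there is a duality gap and only one point has the optimal dual value, the limit is never optimal. This disproves a corollary in Dyer's paper. The loss is estimated for random problems with $m$ constraints, more than $2m$ points, and independent constraint values having symmetric densities. An optimal surrogate constraint then rejects about $m$ points, in order of cost, before accepting one. With prescribed steps and a random start, the limit rejects at most two on average.

*Key words:* Surrogate Duality, Subgradient Methods, Integer Programming, Probabilistic Analysis.

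## 1. Introduction

A surrogate constraint, in the sense of Glover [9], is a nonnegative combination of the constraints of a mathematical program. Minimising subject to it gives a bound $w(u)$ which depends on the multiplier $u$. Greenberg and Pierskalla [10] showed that $w$ is quasiconcave but need not be continuous, and Dyer [7] gave two algorithms for finding its supremum $w^*$. Other search procedures are developed in [11], the complexity of the problem is studied in [2, 6], and later work is reviewed in [14].

Dyer's Algorithm II takes quasi-subgradient steps on the unit sphere, with the step-sizes of Polyak [16]. He proved that $\limsup w(u_i)=w^*$, and that every cluster point of the multipliers $u_i$ has nearly optimal multipliers arbitrarily close to it [7, Propositions 21 and 22]. He deduced that all cluster points are optimal when $w^*$ is attained and $w$ is continuous at its maximisers [7, Corollary 7]. The closest later work is that of Kiwiel [12] on semicontinuous quasiconvex functions. It gives convergence to a generalised solution set for Polyak's steps, and convergence of the iterates for square-summable steps under regularity conditions.

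These analyses rest on the progress made by steps from non-optimal points. When there is a duality gap, however, Algorithm II cannot recognise an optimal multiplier, and in an integer program it steps from such multipliers infinitely often. The purpose of this paper is to determine where these steps lead. For feasible problems over a finite set, with a fixed tie-breaking order and Polyak's steps, the following are proved.

(a) Every infinite run converges. Square-summability is not needed.

(b) If there is a gap and only one point has objective value $w^*$, the limit is not optimal, whatever the start and the step-sizes. Every such problem is a counterexample to [7, Corollary 7].

(c) In the random model of Section 5, the limit is little better than a multiplier chosen without looking at the problem. Count the points rejected, in order of cost, before one is accepted. The mean is about $m$ for an optimal multiplier and about 1 for a fixed multiplier. It is at most 2 for the limit from a random start with prescribed steps. It is at most $\log_2 m+2$ even if the start and steps are chosen with full knowledge of the data.

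Section 2 defines the possible limits and Section 3 proves (a). Section 4 proves (b) and shows that a whole class of methods shares the defect. Section 5 treats random problems. Section 6 gives examples, two of which show that neither finiteness nor the tie rule can be omitted from (a).

Several techniques are borrowed. The level-crossing argument in Section 3 goes back to Nurminskii [15]; see also [4]. Averaging the steps, as in Proposition 5, is familiar from Lagrangean relaxation [13]. Counting sign patterns is the method of Wendel [17] and Cover [3], and of the sign-invariant analysis of the simplex method [1]. It is also known that the perceptron, applied to inconsistent inequalities, can abandon its best weights [8].

## 2. The finite surrogate problem

### 2.1. Definitions and the algorithm

The program considered is

$$\text{(P)}\qquad f^*=\min\{f(x): x\in X,\ g(x)\le 0\},$$

where $g(x)\in\mathbb R^m$ and $m\ge2$. Write $\|z\|$ for the Euclidean norm, $\hat z=z/\|z\|$, and $S'=\{u\ge0:\|u\|=1\}$. Let

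$$w(u)=\min\{f(x):x\in X,\ u^tg(x)\le0\},\qquad w^*=\sup_{u\in S'}w(u).$$

There is a *gap* if $w^*<f^*$. The Lagrangean bound is $L^*=\sup_{d\ge0}\min_{x\in X}\{f(x)+d^tg(x)\}$.

The following are assumed throughout Sections 2 to 5.

(A1) $X$ is finite and (P) is feasible.

(A2) The points of $X$ are listed as $x^1,x^2,\dots$ in nondecreasing order of $f$. The sub-problem returns the first point which satisfies the surrogate constraint.

(A3) The step-sizes satisfy $t_i\ge0$, $t_i\to0$ and $\sum t_i=\infty$.

If the values of $f$ are distinct, (A2) is no restriction. The step-sizes may depend on the run unless they are said to be prescribed.

Put $a_j=g(x^j)$, and define the *depth* of $u$ by

$$\nu(u)=\min\{j:u^ta_j\le0\}-1.$$

Thus $w(u)=f(x^{\nu(u)+1})$. Let $\operatorname{abs}(z)$ be the vector of absolute values of the components of $z$. Omitting its record of the best bound found, Dyer's method is as follows.

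**Algorithm II**

*Step 0:* Take $u_1\in S'$ and $i\leftarrow1$.

*Step 1:* $g_i\leftarrow a_{\nu(u_i)+1}$. Stop if $g_i\le0$.

*Step 2:* $d_i'\leftarrow g_i-(u_i^tg_i)u_i$, $\ d_i\leftarrow\hat d_i'$, $\ u_{i+1}\leftarrow\operatorname{abs}(u_i+t_id_i)/(1+t_i^2)^{1/2}$.

*Step 3:* Increase $i$ by one and return to Step 1.

Step 2 may be rewritten as

$$u_{i+1}=\frac{\operatorname{abs}(u_i+s_ig_i)}{\|u_i+s_ig_i\|},\qquad s_i=\frac{t_i}{\|d_i'\|-t_iu_i^tg_i}.\tag{1}$$

Since $d_i'\ge g_i$, the norm $\|d_i'\|$ is at least the largest component of $g_i$, which is positive. There are only finitely many vectors $a_j$, so the denominator of $s_i$ lies between two positive constants. Hence $s_i\to0$ and $\sum s_i=\infty$ in any infinite run.

For every $y\ge0$,

$$y^t\operatorname{abs}(z)\ge y^tz,\qquad \|\operatorname{abs}(z)-y\|\le\|z-y\|.\tag{2}$$

In particular $u_i^tu_{i+1}\ge(1+t_i^2)^{-1/2}$, and so $\|u_{i+1}-u_i\|\le t_i$.

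### 2.2. Stationary multipliers

Let $r$ be the greatest depth of any multiplier, so that $w^*=f(x^{r+1})$. Define

$$b=a_{r+1},\qquad h(u)=u^tb,\qquad K=\{z\ge0:z^ta_j\ge0\text{ for }j\le r\}.$$

Iteration $i$ is called a *top* iteration if $\nu(u_i)=r$. Then $u_i\in K$ and $g_i=b$. Any other iteration is a *repair* iteration, and has $g_i=a_j$ for some $j\le r$.

Fix $c\in S'$ of depth $r$, and $\rho>0$ such that $c^ta_j\ge\rho$ for all $j\le r$. Let $G=\max_j\|a_j\|$. For $z\in K$ and $\epsilon>0$, the direction of $z+\epsilon c$ has depth $r$. Letting $\epsilon\to0$ shows that $z^tb\le0$ on $K$.

The *normals* of $K$ are the unit vectors $e_1,\dots,e_m$ and the vectors $a_1,\dots,a_r$. For $u\in K\cap S'$, let $A(u)$ be the list of normals orthogonal to $u$, and let $F(u)$ be the subspace orthogonal to all of these. Call $u$ *stationary* if there are numbers $\lambda_a\ge0$ and $\kappa$ such that

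$$b+\sum_{a\in A(u)}\lambda_a a=-\kappa u.\tag{3}$$

This is the first-order condition for maximising $h$ over $K\cap S'$.

**Proposition 1.** *Let $u$ be stationary, and let $P$ be the orthogonal projection onto $F(u)$.*

(i) *$\kappa=-h(u)\ge0$ and $Pb=-\kappa u$. Consequently $h$ takes finitely many values at stationary multipliers, and only finitely many of these multipliers have $\kappa>0$.*

(ii) *Some convex combination of $b$ and the vectors $a_j\in A(u)$ is nonpositive.*

(iii) *If $b\not\le0$, then $\nu(u)<r$.*

**Proof.** The two equations in (i) follow on multiplying (3) by $u^t$ and by $P$. They give $\kappa=\|Pb\|$, and they determine $u$ from $P$ when $\kappa>0$. There are finitely many possible $P$, which proves (i).

Moving the unit vectors in (3) to the right gives

$$b+\sum_{a_j\in A(u)}\lambda_{a_j}a_j\le0,$$

which proves (ii). If $b\not\le0$ this sum cannot be empty. Then $u^ta_j=0$ for some $j\le r$, and so $\nu(u)<r$. ∎

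## 3. Convergence of the multipliers

Three lemmas are needed, all concerning an infinite run. The first is essentially the finite case of [7, Propositions 21 and 22], and a short proof is included.

**Lemma 1.** *There are infinitely many top iterations, and every cluster point of $\{u_i\}$ lies in $K$.*

**Proof.** Suppose $y\ge0$, $\|y\|\le2$ and $y^tg_i\ge\gamma>0$. Since $u_i^tg_i\le0$, (1) and (2) give

$$y^tu_{i+1}\ge\frac{y^tu_i+\gamma s_i}{(1+G^2s_i^2)^{1/2}}\ge y^tu_i+\tfrac12\gamma s_i\tag{4}$$

for all $i$ beyond an index which depends on $\gamma$ but not on $y$. If all late iterations were repairs, (4) with $y=c$ would make $c^tu_i$ unbounded. This proves the first assertion.

Fix $0<\epsilon\le1$. For large $i$, let $p$ be the last top iteration before $i$, and put $y=u_p+\epsilon c$. Then (4) holds with $\gamma=\epsilon\rho$ at every iteration strictly between $p$ and $i$. Therefore

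$$u_p^tu_i+\epsilon\ge y^tu_i\ge y^tu_{p+1}\ge u_p^tu_{p+1}.$$

The right side tends to 1 as $i\to\infty$. Since $\epsilon$ is arbitrary, $\|u_i-u_p\|\to0$. As $u_p\in K$, the second assertion follows. ∎

The next lemma shows that, near a non-stationary point, the top and repair steps together increase $h$.

**Lemma 2.** *Suppose $u_p\to\bar u$ along a subsequence, where $\bar u$ is not stationary. There is a $\delta>0$, and for each large $p$ in the subsequence an index $q>p$, such that*

$$\min_{p\le i\le q}h(u_i)\ge h(\bar u)-o(1),\qquad h(u_q)\ge h(\bar u)+\delta.$$

**Proof.** Let $v$ be the projection of $b$ onto the cone $\{z:a^tz\ge0\text{ for }a\in A(\bar u)\}$. By the optimality conditions for this projection, $v-b$ is a nonnegative combination of $A(\bar u)$ and is orthogonal to $v$. Thus $\|b-v\|\le G$. Also $v$ is not a multiple of $\bar u$, since otherwise (3) would hold.

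Put $\zeta(\theta)=\bar u+\theta v$. Then

$$\zeta(\theta)^t(b-v)=0,\qquad z^t(b-v)\le0\quad(z\in K).\tag{5}$$

Choose $\tau>0$ so that $\zeta(\theta)\in K$ and $\frac12\le\|\zeta(\theta)\|\le\frac32$ for $0\le\theta\le2\tau$.

The run will be compared with this segment, without normalisation. Define

$$z_p=u_p,\qquad \sigma_i=s_i\|z_i\|,\qquad z_{i+1}=\operatorname{abs}(z_i+\sigma_ig_i).$$

By (1), $\hat z_i=u_i$. Let $\theta_i$ be the sum of $\sigma_k$ over the top iterations with $p\le k<i$, and write $\zeta_i=\zeta(\theta_i)$.

At a repair iteration, $\zeta_{i+1}=\zeta_i$ and $z_i^tg_i\le0$. Also $\zeta_i^tg_i\ge0$ provided $\theta_i\le2\tau$. At a top iteration,

$$z_i+\sigma_ib-\zeta_{i+1}=(z_i-\zeta_i)+\sigma_i(b-v),$$

and $(z_i-\zeta_i)^t(b-v)\le0$ by (5). In both cases (2) gives

$$\|z_{i+1}-\zeta_{i+1}\|^2\le\|z_i-\zeta_i\|^2+G^2\sigma_i^2\quad\text{if }\theta_{i+1}\le2\tau.\tag{6}$$

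The total length of the repair steps is controlled by $c$. Again by (2),

$$\|z_i\|\ge c^tz_i\ge\rho\Big(\sum_{k=p}^{i-1}\sigma_k-\theta_i\Big)-G\theta_i.\tag{7}$$

Let $q$ be the first index at which $\theta_q\ge\tau$ or $\|z_q-\zeta_q\|\ge\frac14$. For $p\le i<q$ we have $\frac14\le\|z_i\|\le2$, and hence $\frac14s_i\le\sigma_i\le2s_i$. Since $\sum s_i=\infty$, (7) shows that $q$ is finite.

For large $p$ it follows that $q>p$, $\theta_q\le2\tau$ and $\|z_q\|\le3$. Then (7) bounds $\sum_{k=p}^{q-1}\sigma_k$ by a constant $B$ independent of $p$. Summing (6),

$$\max_{p\le i\le q}\|z_i-\zeta_i\|^2\le\|u_p-\bar u\|^2+2G^2B\sup_{k\ge p}s_k\longrightarrow0.$$

Therefore $\theta_q\ge\tau$ for large $p$. Moreover, by (5), $h(u_i)=\phi(\theta_i)+o(1)$ uniformly for $p\le i\le q$, where

$$\phi(\theta)=v^t\zeta(\theta)/\|\zeta(\theta)\|.$$

Now $\phi(0)=h(\bar u)$, and

$$\phi'=\frac{\|v\|^2\|\zeta\|^2-(v^t\zeta)^2}{\|\zeta\|^3}>0,$$

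because $v$ and $\zeta$ are linearly independent. The lemma follows with $\delta=\frac12(\phi(\tau)-\phi(0))$. ∎

**Lemma 3.** *Let $\bar u$ be stationary, with $\kappa$ as in (3), and let $P$ be the projection onto $F(\bar u)$. If $\epsilon>0$ is small enough, then for all large $i$ with $\|u_i-\bar u\|\le\epsilon$:*

(i) *at a repair iteration, $g_i\in A(\bar u)$;*

(ii) *Step 2 reverses the sign of component $l$ only if $e_l\in A(\bar u)$;*

(iii) *$Pu_{i+1}$ is a positive multiple of $Pu_i$ at a repair iteration, and of $Pu_i-s_i\kappa\bar u$ at a top iteration.*

**Proof.** Take $\epsilon$ so that each normal outside $A(\bar u)$ has positive product with every vector within $2\epsilon$ of $\bar u$. This gives (i), and it gives (ii) once $Gs_i\le\epsilon$. Part (iii) follows from (1), since $P$ annihilates $A(\bar u)$ and $Pb=-\kappa\bar u$. ∎

**Proposition 2.** *Under (A1)–(A3), Algorithm II stops if and only if $b\le0$. Otherwise $u_i$ converges to a stationary multiplier.*

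**Proof.** No $a_j$ with $j\le r$ is nonpositive, since $c^ta_j>0$. The first assertion therefore follows from Lemma 1. Suppose the run is infinite.

It is shown first that $h(u_i)$ converges. If it does not, Proposition 1 allows a choice of

$$\liminf h(u_i)<\alpha'<\alpha<\limsup h(u_i)$$

such that no stationary multiplier has $h=\alpha$. There are arbitrarily late pairs $p<p'$ with

$$h(u_p)\ge\alpha,\qquad h(u_i)<\alpha\quad(p<i\le p'),\qquad h(u_{p'})<\alpha'.$$

The steps tend to zero, so a subsequence of these $u_p$ tends to a point with $h=\alpha$, which is not stationary. The first inequality of Lemma 2 then gives $q<p'$, and the second gives $h(u_q)>\alpha$. This is a contradiction.

Write $\lim h(u_i)=-\kappa$. By Lemma 2 again, every cluster point is stationary. If $\kappa>0$ there are finitely many cluster points. Since the steps tend to zero, there is then only one.

Suppose $\kappa=0$. Choose a cluster point $\bar u$ for which $A(\bar u)$ has fewest members, and let $P$ be the projection onto $F(\bar u)$. If $u_i$ does not tend to $\bar u$, it leaves the ball of radius $\epsilon$ about $\bar u$ infinitely often, where $\epsilon$ may be taken as small as in the proof of Lemma 3.

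Take a subsequence $u_p\to\bar u$, and let $u_q$ be the first iterate after $u_p$ outside the ball. Along a further subsequence, $u_q\to u'$ with $\|u'-\bar u\|=\epsilon$. The choice of $\epsilon$ gives $A(u')\subseteq A(\bar u)$, and minimality gives equality. Hence $Pu'=u'$.

By Lemma 3 with $\kappa=0$, $Pu_q$ is a positive multiple of $Pu_p$. These vectors tend to the unit vectors $u'$ and $\bar u$ respectively. Thus $u'=\bar u$, a contradiction. ∎

## 4. Properties of the limit

From now on $\bar u$ denotes the limit of an infinite run.

**Proposition 3.** *Assume (A1)–(A3), and suppose exactly one point of $X$ has objective value $w^*$. If there is no gap, Algorithm II stops at an optimal solution of (P). If there is a gap, every run converges and $w(\bar u)<w^*$.*

**Proof.** The point in question is $x^{r+1}$, so there is no gap exactly when $b\le0$. Proposition 2 gives termination in this case and convergence in the other. In the latter case Proposition 1(iii) gives $\nu(\bar u)<r$. Hence $w(\bar u)\le f(x^r)<w^*$. ∎

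For a given finite subset $X$ of a Euclidean space, the uniqueness hypothesis holds for all linear objectives outside finitely many hyperplanes.

Under (A1) the optimal multipliers form a nonempty open subset of $S'$, so $w$ is continuous at each of them. The hypotheses of [7, Corollary 7] are therefore met, while Proposition 3 contradicts its conclusion. The proof in [7] identifies the optimal set with its closure, and $\bar u$ lies in the difference of the two. Averaging the iterates, with nonnegative weights of infinite sum, produces the same limit.

The limit does have a meaning in surrogate duality. Dyer proved that some $u$ admits a nonpositive vector in the convex hull of

$$\{g(x):u^tg(x)\le0,\ f(x)\le w^*\}$$

[7, Proposition 10], and noted that his algorithms make no use of this. Proposition 1(ii) shows that every infinite run of Algorithm II converges to just such a multiplier.

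The next result shows that the limit is normally a vertex of $K\cap S'$.

**Proposition 4.** *Suppose $b\not\le0$ and every stationary multiplier has $\kappa>0$. For prescribed step-sizes and almost every $u_1\in S'$, the limit satisfies $\dim F(\bar u)=1$.*

**Proof.** There are finitely many stationary multipliers. Fix one, $\bar u$, with $\dim F(\bar u)\ge2$, and choose a nonzero $y\in F(\bar u)$ orthogonal to $\bar u$. If $u_i\to\bar u$, Lemma 3(iii) shows that $|y^tu_i|/\bar u^tu_i$ is eventually nondecreasing. This ratio tends to zero, so $y^tu_i=0$ for some $i$.

It remains to show that, under one iteration, the inverse image of a null set is null. Consider the multipliers for which $g_i=a_j$, and use polar coordinates on the sphere with pole $\hat a_j$. The polar angle of $u_i$ lies in $[\pi/2,\pi)$. Before absolute values are taken, Step 2 reduces this angle by $\arctan t_i<\pi/2$ and leaves the other coordinates unchanged. This is the restriction of a diffeomorphism between open subsets of the sphere. Finally, the inverse image of a set under $\operatorname{abs}$ consists of at most $2^m$ reflected copies of it. ∎

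It can also be determined how often the iterates are optimal. Let $\pi_N$ be the fraction of $T_N=\sum_{i\le N}t_i$ contributed by top iterations. Under the hypothesis of Proposition 3, these are exactly the iterations with $w(u_i)=w^*$.

**Proposition 5.** *If all components of $\bar u$ are positive, then $\limsup\pi_N\le\frac12$. If $A(\bar u)$ is linearly independent, then, with the coefficients of (3),*

$$\pi_N\longrightarrow\pi=\frac{\|b+\kappa\bar u\|}{\|b+\kappa\bar u\|+\sum_{a_j\in A(\bar u)}\lambda_{a_j}\|a_j\|}.\tag{8}$$

**Proof.** Write

$$(1+t_i^2)^{1/2}u_{i+1}=u_i+t_id_i+p_i,$$

where $p_i\ge0$ accounts for the changes of sign. Summation gives

$$\sum_{i\le N}(t_id_i+p_i)=O\Big(1+\sum_{i\le N}t_i^2\Big)=o(T_N).$$

Put $b'=b+\kappa\bar u$, which is nonzero since $b\not\le0$. At top iterations $d_i=\hat b'+o(1)$. By Lemma 3, at late repair iterations $d_i=\hat a_j+o(1)$ for some $a_j\in A(\bar u)$. Also the late $p_i$ are combinations of unit vectors in $A(\bar u)$.

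Take any subsequence along which the fractions of $T_N$ contributed by $b$ and by each $a_j$ converge, to $\pi$ and $\beta_j$ say. Then

$$\pi\hat b'+\sum_{a_j\in A(\bar u)}\beta_j\hat a_j+\mu=0,\qquad \pi+\sum\beta_j=1,$$

where $\mu$ is a combination of unit vectors in $A(\bar u)$. If $\bar u>0$ then $\mu=0$, and the triangle inequality gives $\pi\le1-\pi$. If $A(\bar u)$ is independent, comparison with (3) gives $\beta_j=\pi\lambda_{a_j}\|a_j\|/\|b'\|$. This determines $\pi$ and proves (8). ∎

The failure to reach an optimal limit does not depend on the details of Step 2. Consider any deterministic method whose state determines a multiplier. Its next state is a function of the present state and the pair $(f(x),g(x))$ returned by the sub-problem, and it stops only if $g(x)\le0$.

Borrowing a term from [5], call the method *self-stabilising* if it eventually produces an optimal multiplier from every state, on every problem with $m$ constraints satisfying (A1) and (A2). By Lemma 1, Algorithm II with prescribed steps is such a method, its state being $(i,u_i)$.

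**Proposition 6.** *Suppose (P) has a gap and exactly one point of value $w^*$. Then a self-stabilising method produces non-optimal multipliers infinitely often. In particular, its multipliers cannot converge to an optimal one.*

**Proof.** Suppose all multipliers from some state onwards are optimal. The sub-problem then always returns $x^{r+1}$. Start the method in this state on the problem which consists only of $x^{r+1}$ and an optimal solution of (P). By induction it receives the same answers and produces the same multipliers, each giving the bound $w^*$.

But $b$ has a positive component, so some multiplier rejects $x^{r+1}$. The new problem therefore has dual value $f^*>w^*$, contradicting self-stabilisation. The last assertion follows because the optimal set is open. ∎

## 5. Random problems

### 5.1. The model

Let $X=\{x^1,\dots,x^{n+1}\}$, where $n\ge2m$, and fix objective values $f(x^1)<\dots<f(x^{n+1})$. The $mn$ components of $a_1,\dots,a_n$ are independent, each with a density symmetric about zero. To ensure feasibility, put $a_{n+1}=0$. Taking the $x^j$ to be unit vectors makes this a multiple-choice 0–1 linear program, of the same form as [7, Example 3].

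Almost surely, any $m$ of the vectors $e_1,\dots,e_m,a_1,\dots,a_n$ are linearly independent. This will be assumed. A multiplier $u$ chosen independently of the data satisfies

$$\Pr(\nu(u)\ge\ell)=2^{-\ell}\qquad(0\le\ell\le n).\tag{9}$$

The following symmetry is used. Consider a quantity determined by the inner products among

$$e_1,\dots,e_m,a_1,\dots,a_k,a_{k+1}.$$

Its distribution is unchanged when the first $m+k$ of these vectors are given independent random signs. Indeed, let $D$ be a diagonal matrix of signs, let $\epsilon_j=\pm1$ for $j\le k$, and let $\epsilon_{k+1}=1$. Replacing each $a_j$ by $\epsilon_jDa_j$ preserves the distribution of the data. The isometry $D$ then carries the resulting list to the one with members $D_{ll}e_l$ and $\epsilon_ja_j$.

Let $Y$ be the number of tails before the $m$th head in tosses of a fair coin. It has mean $m$ and variance $2m$. The first assertion below is Cover's formula [3] in the present notation.

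**Proposition 7.** *The optimal depth $r$ is distributed as $\min(n,Y)$. The probability of no gap is at most $\Pr(Y\ge n)+(m+1)2^{-m}$, which is exponentially small in $m$.*

**Proof.** By Schläfli's formula [17], $N$ hyperplanes through the origin of $\mathbb R^m$, in general position, form $2\sum_{d<m}\binom{N-1}{d}$ regions. For $k\le n$, we have $r\ge k$ exactly when some vector has positive product with all of $e_1,\dots,e_m,a_1,\dots,a_k$. The symmetry therefore gives

$$\Pr(r\ge k)=2^{-(m+k-1)}\sum_{d<m}\binom{m+k-1}{d}=\Pr(Y\ge k).\tag{10}$$

If there is no gap, then either $r=n$, or $r\ge k$ and $a_{k+1}\le0$ for some $k<n$. By independence, the second possibility has probability at most $2^{-m}\sum_{k\ge0}\Pr(Y\ge k)=(m+1)2^{-m}$. ∎

### 5.2. The depth of the limit

The limit depends on the whole run, and there may be several stationary multipliers. This difficulty is avoided by counting all of them.

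Let $0\le k<n$, and let $A$ be a sublist of $e_1,\dots,e_m,a_1,\dots,a_k$ with at most $m-1$ members. Let $P$ be the projection onto the subspace orthogonal to $A$. Then $Pa_{k+1}\ne0$. Define $u_A$ and the coefficients $\lambda_a$ by

$$u_A=-\frac{Pa_{k+1}}{\|Pa_{k+1}\|},\qquad Pa_{k+1}=a_{k+1}+\sum_{a\in A}\lambda_aa.$$

Let $E(k,A)$ be the event that $\lambda_a>0$ for all $a\in A$, and $u_A^ta>0$ for all other members $a$ of $e_1,\dots,e_m,a_1,\dots,a_k$.

**Lemma 4.** *The event $E(k,A)$ has probability $2^{-(m+k)}$. It is independent of the collection of numbers $|\lambda_a|$ and $\|a_j\|$ $(j\le k+1)$. Almost surely, if there is a gap, every stationary multiplier $u$ has $\kappa>0$ and $E(r,A(u))$ occurs.*

**Proof.** Given $a_1,\dots,a_k$, each $\lambda_a$ is a nonzero linear function of $a_{k+1}$. So is $a^tPa_{k+1}$ for each of the other members $a$, since $Pa\ne0$. Thus the $m+k$ numbers which define the event are almost surely nonzero.

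Reversing one of the $m+k$ vectors leaves $P$ and $u_A$ unchanged, and reverses just the corresponding number. Hence exactly one of the $2^{m+k}$ sign patterns produces the event. All patterns give the same $|\lambda_a|$ and $\|a_j\|$. The first two assertions now follow from the symmetry.

If there is a gap then $r<n$. For a stationary $u$, general position gives $|A(u)|\le m-1$ and $Pb\ne0$. Proposition 1 then gives $\kappa>0$ and $u=u_{A(u)}$. The coefficients in (3) are the $\lambda_a$ defined above, so $E(r,A(u))$ occurs. ∎

In the remaining statements, $\nu(\bar u)$ and $\pi$ are taken as zero in the exponentially unlikely event that the algorithm stops. A *random start* means that $u_1$ has a density on $S'$ and is independent of the data.

**Proposition 8.** *In the model of Section 5.1, the following hold for every integer $\ell\ge1$.*

(i) *With probability at least $1-m2^{-\ell}$, no choice of start and step-sizes satisfying (A3) gives a limit of depth $\ell$ or more. Hence $\mathbb E\,\nu(\bar u)\le\log_2m+2$, however these choices depend on the data.*

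(ii) *For prescribed step-sizes and a random start,*

$$\Pr(\nu(\bar u)\ge\ell)\le2^{1-\ell},\qquad \mathbb E\,\nu(\bar u)\le2.$$

**Proof.** Suppose a limit has depth at least $\ell$. By Proposition 2 and Lemma 4, some event $E(k,A)$ occurs in which $k\ge\ell$ and $A$ contains none of $a_1,\dots,a_\ell$. The expected number of such events with $|A|=d$ is at most

$$\sum_{k\ge\ell}\binom{m+k-\ell}{d}2^{-(m+k)}=2^{-\ell}\sum_{N\ge m}\binom Nd2^{-N}.\tag{11}$$

By the formula for $\Pr(Y\ge k)$ in (10), the sum of (11) over $d<m$ is

$$2^{-\ell}\sum_{k\ge1}\Pr(Y\ge k)=m2^{-\ell}.$$

Also $\sum_{\ell\ge1}\min(1,m2^{-\ell})\le\log_2m+2$. This proves (i).

In case (ii), Lemma 4 and Proposition 4 show that, almost surely, only $d=m-1$ need be counted. Since $\sum_{N\ge d}\binom Nd2^{-N}=2$, the quantity (11) is at most $2^{1-\ell}$. Summing over $\ell$ gives the bound on the mean. ∎

Comparison with (9) shows that, in case (ii), the limit improves on its own starting multiplier by at most one place in the list, in the sense of stochastic order. This holds for every $m$, although the run passes through multipliers of depth about $m$ infinitely often.

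### 5.3. Normal coefficients

For normally distributed data, late iterates are seldom optimal, and the limit can be compared with the Lagrangean bound.

**Proposition 9.** *Suppose the components of $a_1,\dots,a_n$ are standard normal. The following hold as $m\to\infty$, uniformly in $n\ge2m$.*

(i) *For prescribed step-sizes and a random start, the limiting step-weighted fraction $\pi$ of optimal iterates satisfies $\mathbb E\,\pi=O(1/m)$.*

(ii) *If $f(x^j)=j$, then with probability tending to 1 there is a gap and every run satisfies*

$$w(\bar u)\le\lceil2\log_2m\rceil<\tfrac12\lfloor m/\ln^2m\rfloor\le L^*.$$

**Proof.** (i) Since $\kappa=-\bar u^tb$, we have $\|b+\kappa\bar u\|\le\|b\|$. Thus (8) gives $\pi\le\Pi(r,A(\bar u))$, where

$$\Pi(k,A)=\min\Big\{1,\ \|a_{k+1}\|\Big/\sum_{a_j\in A}|\lambda_{a_j}|\,\|a_j\|\Big\}.$$

By Proposition 4 and Lemma 4,

$$\mathbb E\,\pi\le\sum_k\ \sum_{|A|=m-1}2^{-(m+k)}\,\mathbb E\,\Pi(k,A).$$

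The total weight of the terms in which $A$ contains exactly $d$ of the $a_j$ is at most

$$\sum_{k\ge d}\binom kd\binom m{d+1}2^{-(m+k)}=2^{1-m}\binom m{d+1}.$$

These weights sum to at most 2, and those with $d<m/4$ have exponentially small sum. It is therefore enough to prove $\mathbb E\,\Pi(k,A)=O(1/m)$ when $d\ge m/4$.

Delete the coordinates of the unit vectors in $A$. The vector $\lambda=(\lambda_{a_j})$ is then the least-squares coefficient vector of a standard normal vector on an independent $(d+1)\times d$ standard normal matrix $H$. Given $H$, it is centred normal with covariance $(H^tH)^{-1}$. Thus $\lambda$ is rotationally invariant, and $\|\lambda\|^2$ is distributed as $\xi^t(H^tH)^{-1}\xi$, where $\xi$ is an independent standard normal vector in $\mathbb R^d$.

The reciprocal of a diagonal entry of $(H^tH)^{-1}$ is the squared distance of one column of $H$ from the span of the others. This is chi-squared with two degrees of freedom. By rotational invariance, $\lambda$ is therefore distributed as $\xi/\chi$, where $\chi^2$ has that distribution and is independent of $\xi$.

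Outside an event of exponentially small probability, all the norms in $\Pi(k,A)$ lie between $\frac12\sqrt m$ and $2\sqrt m$. Then $\Pi(k,A)\le4/\sum|\lambda_{a_j}|$. The event $\sum|\xi_j|<d/2$ also has exponentially small probability. Hence $\mathbb E\,\Pi(k,A)$ is at most $8\,\mathbb E\chi/d$ plus an exponentially small term, as required.

(ii) The gap and the first inequality follow from Propositions 7 and 8(i), since $w(\bar u)=\nu(\bar u)+1$. The middle inequality holds for large $m$.

For the last, put $k=\lfloor m/\ln^2m\rfloor$. Let $y\in\{0,1\}^m$ indicate the positive components of $a_1+\dots+a_k$, and use the Lagrange multiplier $y'=2k^{3/2}y/m$.

For $j\le k$, $y^ta_j$ is a sum of $m$ independent terms. Each has mean $1/\sqrt k$ times the mean positive part of a standard normal variable, which exceeds $0.39$. Each is also bounded in modulus by the modulus of a standard normal variable. The sub-Gaussian tail bound gives

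$$\Pr\big(y^ta_j<m/(4\sqrt k)\big)\le e^{-\gamma m/k}$$

for an absolute constant $\gamma>0$. So, with probability tending to 1, $y'^ta_j\ge k/2$ for all $j\le k$.

For $k<j\le n$, given $y$, the product $y'^ta_j$ is centred normal with variance at most $4k^3/m$. The probability that $y'^ta_j<-j/2$ for some such $j$ is at most

$$\sum_{j>k}e^{-j^2m/(32k^3)}\le\frac{32k^2}{m}\,e^{-m/(32k)}\longrightarrow0.$$

Thus, with probability tending to 1, $j+y'^ta_j\ge k/2$ for every $j\le n+1$. This gives $L^*\ge k/2$. ∎

Dyer recommends starting from a normalised optimal Lagrange multiplier, whose surrogate bound is at least $L^*$ [7, Proposition 11]. In the setting of (ii), the algorithm then converges, with high probability, to a multiplier much weaker than the one it started from.

## 6. Examples

### 6.1. An integer program

Example 2 of [7] minimises $2-x_1-2x_2$ over $\{0,1\}^2$, subject to $2x_1+4x_2\le3$ and $4x_1+2x_2\le3$. Its objective values are $-1,0,1,2$, with

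$$a_1=(3,3),\quad a_2=(1,-1),\quad a_3=(-1,1),\quad a_4=(-3,-3).$$

Here $r=2$, and the only multiplier in $K$ of smaller depth is $(1,1)/\sqrt2$. By Propositions 1 and 2, every run converges to it. The bounds are

$$w(\bar u)=0,\qquad L^*=\tfrac12,\qquad w^*=1,\qquad f^*=2.$$

### 6.2. Inconsistent ties

Let two points have $f=0$, with constraint vectors $(1,-2)$ and $(-2,1)$. Let a third have $f=1$ and $g=0$. Suppose the sub-problem returns its previous solution whenever that remains optimal.

While the first point is returned, each late step turns the multiplier towards $e_1$ through the angle $\arctan t_i$. This continues until the multiplier passes the direction $(2,1)$. The second point then turns it back until it passes $(1,2)$. Under (A3) these sweeps continue indefinitely. Hence (A2) cannot be omitted from Proposition 2.

### 6.3. A mixed-integer program

Let $X$ consist of a point with $f=1$ and $g=0$, together with two segments. Each segment has a parameter $0\le\alpha\le1$ and objective $f=-\alpha$. Their constraint vectors are

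$$g=(\alpha-1,\ \alpha+1,\ 0)\qquad\text{and}\qquad g=(\alpha+1,\ \alpha-1,\ 2\alpha).$$

This can be written as a mixed-integer linear program.

Let $u$ be proportional to $z=(1+\eta,1-\eta,y)$, where $0<|\eta|\le\frac12$ and $0\le y\le2$. The sub-problem has a unique solution. It lies on the first segment with $\alpha=\eta$ if $\eta>0$, and on the second with $\alpha=|\eta|/(1+y)$ if $\eta<0$. In both cases $z^tg=0$, so a step of size $t$ adds $\sigma g$ to $z$, where $\sigma=t\|z\|/\|g\|$.

Any next value $\eta'$ of the opposite sign, with $|\eta'|\le\frac12$, is obtained without reflection by taking

$$\sigma=\frac{|\eta|+|\eta'|}{1-\alpha|\eta'|}.$$

The new value $y'$ then satisfies

$$y'=\frac{y}{1+\sigma\alpha}\quad(\eta>0),\qquad 2-y'=\frac{2-y}{1+\sigma\alpha}\quad(\eta<0).$$

Put $\epsilon_i=(i+3)^{-1/2}$, and let $\eta_i$ alternate in sign. In a phase of the first kind, take $\eta_i=\epsilon_i$ when it is positive and $\eta_i=-\epsilon_i^2$ when it is negative. Then $\sigma\alpha$ is of order $\epsilon_i^2$ at the former iterations and $O(\epsilon_i^3)$ at the latter. Since $\sum\epsilon_i^2=\infty$ and $\sum\epsilon_i^3<\infty$, an unending phase would drive $y$ to 0. A phase of the second kind interchanges the two magnitudes, and would drive $y$ to 2.

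Alternate the phases, ending them when $y<\frac12$ and $y>\frac32$ respectively. The multipliers do not converge. The step-sizes are $O(\epsilon_i)$, and their sum is infinite because the multipliers travel an infinite distance. Thus finiteness cannot be omitted from Proposition 2, even when every sub-problem encountered has a unique solution.

## 7. Discussion and conclusions

On feasible finite problems with a fixed tie-breaking order, Dyer's result on cluster points can be strengthened to convergence of the whole sequence. It cannot be strengthened to optimality of the limit. When there is a gap and the objective values are distinct, every run has a non-optimal limit. In the random model, that limit loses nearly all the depth which the search has found.

Propositions 21 and 22 of [7] are unaffected. In particular, on a finite problem the best multiplier encountered is optimal after finitely many iterations. An implementation should therefore store that multiplier as well as its bound, and should not rely on the final iterate or on an estimate of the limit.

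No rate of convergence has been proved here. The analysis of Section 5 also depends on the independence of the vectors $g(x^j)$, which fails for multidimensional knapsack problems. Proposition 3 applies to such problems, but the typical size of $w^*-w(\bar u)$ for them remains open.
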